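# Agreeing Rewards Can Disagree on Exploration: The Asymptotic Price of Multiple Rewards in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-armed bandit whose reward functions share an optimal arm, one algorithm can match the single-reward regret guarantee under every reward at once. We show that this is impossible in Markov decision processes, and we quantify the loss. We consider tabular MDPs with $S$ states, $A$ actions, horizon $H$, a fixed initial state, $m$ known rewards and unknown transitions. Regret is measured by its coefficient of $\ln T$ as the number of episodes $T$ grows. We construct rewards that share a unique optimal action in every state and can each be learned alone with coefficient at most $C$. Yet every algorithm with subpolynomial regret on all such problems pays $\Omega(\sqrt S\,C+HSA/\ln H)$ under all but at most one of them. This holds for $m\ge2$, $H\ge4$, $S\ge 4H$, $A\ge S+m$ and $C\ge30$. Conversely, we give a computationally inefficient algorithm that pays $O(\sqrt S\,C+HSA)$ under every reward, whenever the rewards share a unique optimal occupancy measure. The two bounds match for fixed $H$.

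## 1. Introduction

A task can often be described by several reward functions, and it is hard to know in advance which is easiest to learn from. Dann, Mansour and Mohri (2023) proposed giving the agent all of them and asking for small regret under each. For bandits with a common optimal arm, their Theorem 2 shows that this costs nothing: each reward receives at least the guarantee it would have had alone. For MDPs, their Theorem 3 bounds the regret through the largest gap of each state-action pair (the max-gap), which improves on the single-reward gap bound.

These two comparisons have different force. In Gaussian bandits, the sum of inverse gaps is the optimal regret up to a constant. In MDPs it is only an upper bound. The MDP result therefore leaves open whether an agent with several agreeing rewards can do as well as the *best* agent for each one.

To see why it might not, consider a courier who cares about both travel time and tolls. Suppose one route is best on both counts. To be confident of this, the courier must sometimes inspect a district that the route avoids. One detour through that district is quick but expensive, and another is cheap but slow. With either objective alone, inspection is almost free. With both, it is not. The objectives agree on what to do and disagree on how to check it.

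We determine how large this effect can be. Let $C_i$ be the optimal coefficient of $\ln T$ for learning reward $i$ alone. All our results are asymptotic in $T$ and concern known rewards, unknown transitions and a fixed initial state. Our contributions are:

- We construct horizon-three MDPs with $A\approx S+m$ in which all but at most one reward suffer $\Omega(\sqrt S)$ times their single-reward optimum (Theorem 1). The rewards share a unique optimal action in every state, and the algorithm may rely on this.
- We construct MDPs of any horizon $H\ge4$ in which every $C_i$ is at most a constant, but all but at most one reward suffer $\Omega(HSA/\ln H)$ when $S\ge4H$ and $A>m$ (Theorem 2). With two rewards and nine states, the same construction gives an unbounded ratio.
- We show that these two effects account for the whole loss. If the rewards share a unique optimal occupancy measure, one algorithm achieves $O(\sqrt S\,C_i+HSA)$ for all $i$ simultaneously, with no dependence on $m$ (Corollary 1). If they share a unique optimal action in every state, it also satisfies a max-gap bound.
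- The proof gives an explicit formula that approximates the optimal single-reward coefficient of any MDP with a unique optimal occupancy measure. The error is a factor $O(\sqrt S)$ plus an additive $O(HSA)$ (Theorems 3 and 4).

## 2. Related Work

The closest work is Dann et al. (2023), whose MDP model and regret vector we use. Our lower bounds do not contradict their theorems. In fact, their dependence on max-gaps is tight in our first example. Later work identifies further benefits of multiple objectives in bandits, for Pareto regret (Guan & Xu, 2026) and for best-arm identification (Xue et al., 2026). Chen and Zhang (2026) study the sample complexity of learning policies for a finite collection of known rewards. We know of no earlier comparison between multi-reward regret and the single-reward instance optimum in MDPs.

Gap-dependent bounds for one reward were developed by Simchowitz and Jamieson (2019), Xu et al. (2021), Dann et al. (2021) and Chen et al. (2025). Zhang et al. (2025) identify and repair problems in the analysis of Xu et al., on which Dann et al. (2023) build. We do not use that analysis. Our notion of regret per visit is related to the return gaps of Dann et al. (2021) and to the gap-visitation complexity of Wagenmaker et al. (2022).

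Optimal coefficients of $\ln T$ go back to Lai and Robbins (1985) and Graves and Lai (1997). Tirinzoni et al. (2021) give the corresponding lower bound for episodic MDPs and show that it can be far below the sum of inverse gaps. Dong and Ma (2023) attain the optimal coefficient under regularity conditions. In these works the coefficient is, in general, the value of an implicit program with one cost function. We must control $m$ cost functions with one exploration plan.

Two ideas that we use come from this literature. The value of informative suboptimal actions was highlighted by Lattimore and Szepesvári (2017). Our algorithm also follows their estimate, test and commit template, as generalized by Dong and Ma (2023). The question of who pays for exploration appears in Baek and Farias (2021), for groups of users with different action sets. Here there is a single stream of episodes, and all objectives want the same policy.

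## 3. Setup and Notation

### 3.1. Markov Decision Processes with Multiple Rewards

The $S$ states are arranged in $H$ layers, followed by a terminal state. Every episode starts in $x_1$, and each state has at most $A$ actions. We write $y=(x,a)$ for a state-action pair and identify a single-action state with its pair. The rewards $r^1,\dots,r^m$ take values in $[0,1]$ and are known. The transition kernel $P$, with rows $P_y$, is unknown.

In each of $T$ episodes, the algorithm selects a policy from the finite set $\Pi$ of deterministic policies and observes a trajectory. It may randomize, and it may know $T$.

Let $q_\pi(y)$ be the probability that $\pi$ visits $y$ under $P$. We call $q_\pi$ the occupancy measure of $\pi$. Let $V^{\pi,i}$ and $V^{\star,i}$ be the value function of $\pi$ and the optimal value function for $r^i$. A subscript indicates a kernel other than $P$. The gaps of pairs and policies are

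$$\Delta^i(x,a)=V^{\star,i}(x)-r^i(x,a)-P_{x,a}V^{\star,i},$$

$$\Delta^i(\pi)=V^{\star,i}(x_1)-V^{\pi,i}(x_1)=\sum_y q_\pi(y)\Delta^i(y).$$

The expected regret under reward $i$ is $\mathrm{Reg}^i(T)=\mathbb E\sum_{k\le T}\Delta^i(\pi_k)$.

### 3.2. Agreement and the Single-Reward Benchmark

We use three increasingly strong notions of agreement on a kernel $P$.

- The rewards **agree** if some policy has $\Delta^i(\pi)=0$ for all $i$.
- They **agree strictly** if all policies that have $\Delta^i(\pi)=0$ for at least one $i$ share one occupancy measure.
- They **agree fully** if every state has a unique optimal action, the same for all rewards.

Full agreement implies Assumption 2 of Dann et al. (2023) with zero slack. Our lower bounds hold under full agreement, and our main upper bound needs only strict agreement.

Under strict agreement, let $\Pi^\star$ be the set of optimal policies. A pair is *on-path* if they visit it with positive probability. Let $\mathcal Y$ be the set of pairs that some policy can visit but that are not on-path.

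An algorithm is *consistent for $r^i$* if $\mathrm{Reg}^i(T)\le T^{o(1)}$ on every kernel. The single-reward benchmark on $P$ is

$$C_i=\inf_{\text{algorithms consistent for }r^i}\ \liminf_{T\to\infty}\frac{\mathrm{Reg}^i(T)}{\ln T}.$$

Our upper bounds on $C_i$ also hold with $\limsup$ in this definition.

A multi-reward algorithm is *admissible* if $\max_i\mathrm{Reg}^i(T)\le T^{o(1)}$ on every kernel on which the rewards agree fully. It may fail on all other kernels, so it can exploit the promise of agreement. Both kinds of algorithm may be tuned to the instance on which they are evaluated.

## 4. Lower Bounds for Multi-Reward Learning

Our first result is a multiplicative loss.

**Theorem 1.** *Let $m\ge2$, $K\ge2$ and $\varepsilon\in(0,1/6]$. There is an MDP with $H=3$, $S=K+4$, $A=K+m+1$ and $m$ fully agreeing rewards such that $C_i\le 72\sqrt K/\varepsilon$ for all $i$, while every admissible algorithm satisfies*

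$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^i(T)+\mathrm{Reg}^j(T)}{\ln T}\ge\frac{K}{16\varepsilon}\qquad\text{for all } i\ne j.$$

The second is an additive loss, which occurs even when each reward alone is very easy.

**Theorem 2.** *Let $m\ge2$, $K\ge1$, $A\ge m+1$, $H\ge4$ and $\delta\in(0,1/4]$. There is an MDP with horizon $H$, $S=K+2H$ states, at most $A$ actions per state and $m$ fully agreeing rewards such that $C_i\le120\,\delta$ for all $i$, while every admissible algorithm satisfies*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^i(T)+\mathrm{Reg}^j(T)}{\ln T}\ge\frac{HK(A-1)}{2\ln(H/\delta)}\qquad\text{for all } i\ne j.$$

If every two coordinates of a vector sum to at least $\beta$, then all but at most one coordinate are at least $\beta/2$. The exception is necessary, since an algorithm can serve one reward and ignore the rest. The mean of the vector is also at least $\beta/2$. Both theorems therefore apply to the mean regret, the maximum regret, and every CVaR operator between them.

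For $m=2$, $K=1$, $A=3$ and $H=4$, Theorem 2 compares $120\delta$ with $4/\ln(4/\delta)$. Both tend to zero with $\delta$, but the ratio of the second to the first is unbounded. So no purely multiplicative guarantee $f(S,A,H,m)\,C_i$ can hold for all $i$.

### 4.1. Example with a Multiplicative Loss

**Example 1.** The second layer has single-action states $z_0,\dots,z_K$ with reward $0$. Each moves to $x^+$ or $x^-$ with equal probability. These two states form the last layer and pay $1$ and $0$ under all rewards. The actions at $x_1$ are:

| Action | Next state | Reward |
|---|---|---|
| $a_0$ | $z_0$ | $1$ under all rewards |
| $a_k$, $k\in[K]$ | $z_k$ | $1-\varepsilon$ under all rewards |
| survey $s_i$, $i\in[m]$ | uniform on $z_1,\dots,z_K$ | $1-\varepsilon/\sqrt K$ under $r^i$, and $1-\varepsilon$ under the others |

To rule out $a_k$, an agent needs about $\varepsilon^{-2}\ln T$ visits to $z_k$. With reward $r^i$ alone, it collects them through $s_i$ at cost $\varepsilon/\sqrt K$ each. It must also rule out $s_i$, whose gap is much smaller. This needs no further data, because the value of $s_i$ averages $K$ independent estimates and is $\sqrt K$ times more accurate. With two rewards, every visit costs $\varepsilon$ under at least one of them.

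Every suboptimal action here has max-gap $\varepsilon$. The sum of inverse max-gaps is $(K+m)/\varepsilon$, which matches Theorem 1 up to a constant when $m\le K$.

The example also shows that averaging rewards can hurt. An algorithm that is consistent for the average reward is admissible, and its regret is the mean regret. The average reward therefore has optimal coefficient at least $K/(32\varepsilon)$, which is $\Omega(\sqrt K)$ times that of each component.

### 4.2. Example with an Additive Loss

**Example 2.** Let $M=K(A-1)$ and $\omega=1/(HM)$. The rewards coincide except at the surveys.

| Layer | Pair | Next state | Reward |
|---|---|---|---|
| 1 | $(x_1,a_0)$ | uniform on $u_1,\dots,u_K$ | $1$ |
| 1 | $(x_1,s_i)$, $i\in[m]$ | $v$ with probability $\omega$, otherwise as for $a_0$ | $1-3\omega\delta$ under $r^i$, and $0$ under the others |
| 2 | $(u_k,a_0)$ | $z_0$ | $1$ |
| 2 | the other $A-1$ actions at $u_k$ | $f_3$ | $1-\delta$ |
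| 2 | $v$ | $z_1$ | $1$ |
| 3 | $z_0,\ z_1$ | $x^-$ | $1$ |
| 4 | $x^-$ | $o_5$ | $0$ |
| 4 | $x^+$ | $o_5$ | $4\delta$ |
| $5\le h\le H$ | $o_h$ | $o_{h+1}$ | $1$ |
| $3\le h\le H$ | $f_h$ | $f_{h+1}$ | $0$ |

Here $o_{H+1}=f_{H+1}$ is the terminal state. We call the $M$ pairs that lead to $f_3$ *decoys*.

A decoy could be optimal only if it led to $z_1$ and $z_1$ led to $x^+$ fairly often. Checking $z_1$ therefore rules out all decoys at once. Under $r^i$, the survey $s_i$ reaches $z_1$ at a cost of $3\delta$ per visit. Under any other reward it costs $HM$ per visit, which is as much as trying every decoy.

## 5. Balanced Exploration in MDPs

We now show that no instance with strict agreement is much worse than these examples. For $y\in\mathcal Y$, define the *regret per visit* and the next-state variance:

$$\kappa_i(y)=\min_{\pi:\,q_\pi(y)>0}\frac{\Delta^i(\pi)}{q_\pi(y)}>0,\qquad \sigma_i^2(y)=\operatorname{Var}_{x'\sim P_y}V^{\star,i}(x').$$

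An *allocation* is a vector $\eta\in\mathbb R_+^{\Pi}$ that vanishes on $\Pi^\star$. It prescribes about $\eta_\pi\ln T$ plays of $\pi$ and has visit rates $N_\eta=\sum_\pi\eta_\pi q_\pi$. The remaining uncertainty about $\pi$ under reward $i$ is measured by the width

$$w^i_\pi(\eta)=\Bigg(\sum_{y\in\mathcal Y}\frac{q_\pi(y)^2\sigma_i^2(y)}{N_\eta(y)}\Bigg)^{1/2}+H\sum_{y\in\mathcal Y}\frac{q_\pi(y)}{N_\eta(y)}.$$

Put $\psi_\pi(\eta)=\min_i\big(w^i_\pi(\eta)-\Delta^i(\pi)\big)$ and $\zeta=1/|\Pi|$. We call $\eta$ **balanced** if every $\pi\notin\Pi^\star$ satisfies

$$\eta_\pi\ge\zeta,\qquad\psi_\pi(\eta)\le0,\qquad\text{and}\qquad\psi_\pi(\eta)=0\ \text{ if }\ \eta_\pi>\zeta.$$

Thus every suboptimal policy is ruled out by *some* reward. At the same time, a policy that receives more than the minimum weight has a gap no larger than its width under *every* reward. The second property lets one allocation control all $m$ regrets. Balanced allocations exist by Brouwer's theorem (Lemma 4).

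We write $d^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$ for the squared Hellinger distance. It satisfies $\mathrm{TV}\le d$ and $d^2\le\mathrm{KL}$.

> **Algorithm 1: Balanced Exploration**
>
> 1. **Estimate.** Play every policy $\lceil\sqrt{\ln T}\rceil$ times and form the empirical kernel $\widehat P$, with arbitrary rows at unvisited pairs. Let $\hat\pi$ be optimal for $\sum_i r^i$ under $\widehat P$. If the rewards agree strictly on $\widehat P$, let $\eta$ be $100$ times a balanced allocation for $\widehat P$. Otherwise let $\eta=0$.
> 2. **Explore.** Let $L=\lceil\ln^2T\rceil$. Play $\hat\pi$ for $L$ episodes, and let $\widehat{\mathcal X}$ be the set of states seen in them. Then play each $\pi$ for $\min\{\lceil8\eta_\pi\ln T\rceil,L\}$ episodes. From the data of this step, form the counts $n(y)$, the empirical kernel $\widetilde P$, and
> $$\mathcal P=\Big\{P':\ \sum_y n(y)\,d^2(\widetilde P_y,P'_y)\le2\ln T\Big\}.$$
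> 3. **Test.** Check whether, for every $P'\in\mathcal P$ and every $\pi$ that differs from $\hat\pi$ somewhere on $\widehat{\mathcal X}$, some $i$ has $V_{P'}^{\pi,i}(x_1)<V_{P'}^{\hat\pi,i}(x_1)$. If so, play $\hat\pi$ until the end. Otherwise run UCB afresh, with the policies as arms and the return of $\frac1{mH}\sum_i r^i$ as payoff.

**Theorem 3.** *On every fixed kernel on which the rewards agree, Algorithm 1 has regret $O(\ln^2T)$ under all rewards, so it is admissible. If they agree strictly, then for all $i$*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}^i(T)}{\ln T}\le4000\sum_{y\in\mathcal Y}\left(\frac{\sigma_i^2(y)}{\kappa_i(y)}+H\right).$$

*If they agree fully, then also, with an absolute implied constant,*

$$\limsup_{T\to\infty}\frac{\max_i\mathrm{Reg}^i(T)}{\ln T}=O\Bigg(\sum_{y\text{ suboptimal}}\frac{H^3}{\max_i\Delta^i(y)}+HS\Bigg).$$

The second bound shows that the algorithm keeps the max-gap benefit found by Dann et al. (2023), with $H^3$ in place of their $H^5$. Their bound, unlike ours, is stated for finite $T$ and arbitrary initial states.

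To compare the first bound with $C_i$, we prove a lower bound that holds instance by instance.

**Theorem 4.** *In every MDP in which $r^i$ has a unique optimal occupancy measure,*

$$\sum_{y\in\mathcal Y}\frac{\sigma_i^2(y)}{\kappa_i(y)}\le13\sqrt S\,C_i+180\,HSA.$$

The proof uses the fact that an exploring policy must itself be ruled out. A policy visits at most $S$ pairs, so averaging over them improves accuracy by at most $\sqrt S$. This limits how cheap a survey can usefully be.

Together, the four theorems give our main result.

**Corollary 1.** *Under strict agreement, Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}^i(T)}{\ln T}=O\big(\sqrt S\,C_i+HSA\big)\qquad\text{for all } i.$$

*Conversely, let $m\ge2$, $H\ge4$, $S\ge4H$, $A\ge S+m$ and $C\ge30$. Some instance with at most $S$ states, at most $A$ actions, horizon at most $H$ and $m$ fully agreeing rewards has $\max_iC_i\le C$, while every admissible algorithm satisfies*

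$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^i(T)+\mathrm{Reg}^j(T)}{\ln T}=\Omega\Big(\sqrt S\,C+\frac{HSA}{\ln H}\Big)\qquad\text{for all } i\ne j.$$

*The implied constants are absolute.*

## 6. Conclusion

In MDPs, a common optimal policy does not make additional rewards free, because the rewards may prefer different ways to explore. For fixed horizon and in the range of Corollary 1, strictly agreeing rewards that each cost at most $C\ln T$ alone cost $\Theta(\sqrt S\,C+SA)\ln T$ together in the worst case.

Several questions remain. Our additive terms differ by a factor of $\ln H$. The upper bound excludes ties between optimal occupancy measures. Algorithm 1 also enumerates all policies, so its running time and lower-order regret terms can be exponential. We do not know whether an efficient algorithm can give a comparable finite-time guarantee.

## Contents of Appendix

- A. Proofs for the Examples
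- B. Proofs for General MDPs
- C. Supporting Lemmas

Throughout, $\bar n(y)$ is the expected number of visits to $y$ in $T$ episodes under $P$. For a second kernel $P'$, we write $d_y=d(P_y,P'_y)$.

Under strict agreement, we call an allocation $\eta$ a **certificate** if the following holds. For every kernel $P'$ that equals $P$ at on-path pairs and has $\sum_yN_\eta(y)d_y^2\le1$, and for every $\pi\notin\Pi^\star$, some $i$ satisfies

$$V^{\pi,i}_{P'}(x_1)<V^{\star,i}(x_1).$$

By Lemma 2(c), a certificate for the problem with the single reward $r^i$ gives $C_i\le8\sum_\pi\eta_\pi\Delta^i(\pi)$.

## A. Proofs for the Examples

### A.1. Proof of Theorem 1

In Example 1, the action $a_0$ is uniquely optimal under all rewards, with value $3/2$.

**One reward.** Fix $i$ and put weight $9K/\varepsilon^2$ on the policy that plays $s_i$. Then $N_\eta(x_1,s_i)=9K/\varepsilon^2$, and $N_\eta(z_k)=9/\varepsilon^2$ for $k\ge1$.

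Let $P'$ be as in the definition of a certificate, and put $p_k=P'(x^+|z_k)-1/2$. Then $p_0=0$, and $\mathrm{TV}\le d$ gives $\sum_kp_k^2\le\varepsilon^2/9$. Hence

$$\max_kp_k\le\frac\varepsilon3,\qquad\frac1K\sum_{k=1}^Kp_k\le\frac{\varepsilon}{3\sqrt K}.$$

In the same way, the row of $(x_1,s_i)$ changes by at most $\varepsilon/(3\sqrt K)$ in total variation.

Under $P'$, the state $z_k$ has value $1/2+p_k\in[0,1]$. An action with reward $1-\varepsilon$ therefore has value at most $3/2-2\varepsilon/3$, whatever its transitions. The survey $s_i$ has value at most

$$\frac32-\frac{\varepsilon}{\sqrt K}+\frac{2\varepsilon}{3\sqrt K}<\frac32.$$

So $\eta$ is a certificate for $r^i$. Its cost is $9\sqrt K/\varepsilon$, which gives $C_i\le72\sqrt K/\varepsilon$.

**Several rewards.** For $k\in[K]$, let $P^k$ differ from $P$ only in the row of $z_k$, with $P^k(x^+|z_k)=1/2+2\varepsilon$. Under every reward, $a_k$ now beats $a_0$ by $\varepsilon$. A survey beats $a_0$ by at most $2\varepsilon/K-\varepsilon/\sqrt K<\varepsilon$. So the rewards agree fully on $P^k$, with optimal action $a_k$.

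The changed row has divergence $-\frac12\ln(1-16\varepsilon^2)\le16\varepsilon^2$. By Lemma 1, every admissible algorithm has

$$\bar n(z_k)\ge(1-o(1))\frac{\ln T}{16\varepsilon^2}.$$

For $i\ne j$, every action that can reach one of $z_1,\dots,z_K$ has $\Delta^i+\Delta^j\ge\varepsilon$. Summing over $k$ proves the claim. ∎

### A.2. Proof of Theorem 2

In Example 2, the optimal values are the same for all rewards. They are $H-3$ at $z_0$ and $z_1$, then $H-2$ at $u_k$ and $v$, and $H-1$ at $x_1$. Each decoy has gap $H-3+\delta$. The survey $s_i$ has gap $3\omega\delta$ under $r^i$ and gap $1$ under the other rewards. So the rewards agree fully.

**One reward.** Fix $i$ and put weight $5/\omega$ on the policy that plays $s_i$ at $x_1$ and $a_0$ at every $u_k$. Then $N_\eta(x_1,s_i)=5/\omega$ and $N_\eta(z_1)=5$. Any $P'$ as in the definition of a certificate satisfies

$$P'(x^+|z_1)\le d_{z_1}^2\le\tfrac15,\qquad P'(v|x_1,s_i)\le\big(\sqrt\omega+\sqrt{\omega/5}\big)^2\le3\omega.$$

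We bound optimal values under $P'$ one layer at a time.

- In layer 4, $x^+$ has value at most $H-4+4\delta$. The other states have value at most $H-4$.
- In layer 3, $z_0$ keeps its value $H-3$. The state $f_3$ has value at most $H-3$, because $4\delta\le1$. The state $z_1$ has value at most $H-3+4\delta/5$.
- In layer 2, each decoy has value at most $H-2-\delta/5$. So $a_0$ remains uniquely optimal at each $u_k$, with value $H-2$. The state $v$ has value at most $H-2+4\delta/5$.
- At $x_1$, the survey $s_i$ has value at most $H-1-3\omega\delta+3\omega\cdot4\delta/5<H-1$. The other surveys have value less than $H-2+\delta<H-1$.

Every $\pi\notin\Pi^\star$ plays a survey, or else plays $a_0$ and reaches a decoy with positive probability. Its value is therefore below $H-1$, and $\eta$ is a certificate for $r^i$. Its cost is $15\delta$, which gives $C_i\le120\delta$.

**Several rewards.** For a decoy $b$, define $P^b$ by changing two rows. The decoy $b$ moves to $z_1$ with probability $1-\delta/H$ and otherwise to $f_3$. The state $z_1$ moves to $x^+$ or $x^-$ with equal probability. Then $z_1$ has value $H-3+2\delta$, and $b$ has value

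$$1-\delta+(1-\delta/H)(H-3+2\delta)>H-2.$$

So $b$ is uniquely optimal at its state, and the other states $u_k$ are unaffected. Compared with $a_0$, a survey gains at most $2\omega\delta$ in future value and loses at least $3\omega\delta$ immediately. Hence the rewards agree fully on $P^b$, and the policies in $\Pi^\star$ are suboptimal there.

The two changed rows have divergences $\ln(H/\delta)$ and $\ln2$. By Lemma 1, every admissible algorithm has

$$\bar n(b)+\bar n(z_1)\ge(1-o(1))\frac{\ln T}{\ln(H/\delta)}.$$

Fix $i\ne j$. Each decoy has $\Delta^i+\Delta^j\ge2(H-3)\ge H/2$, and each survey has $\Delta^i+\Delta^j\ge1$. The expected number of surveys is $\bar n(z_1)/\omega=HM\,\bar n(z_1)$. Therefore

$$\mathrm{Reg}^i(T)+\mathrm{Reg}^j(T)\ge\frac H2\sum_b\big(\bar n(b)+\bar n(z_1)\big)\ge(1-o(1))\frac{HM\ln T}{2\ln(H/\delta)}.\qquad∎$$

## B. Proofs for General MDPs

We may assume $\Pi^\star\ne\Pi$, since otherwise there is no regret. Then $\mathcal Y$ is nonempty.

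### B.1. Proof of Theorem 3

The $O(\ln^2T)$ bound is Lemma 2(a). Now assume strict agreement. Let $\gamma>0$ be the minimum of $\Delta^i(\pi)$ over all $i$ and all $\pi\notin\Pi^\star$. Choose $B>\zeta$ with $\sqrt{H^3/B}+HS/B<\gamma/2$.

**The estimated allocation.** Fix a tolerance $\tau>0$. With probability $1-e^{-\Omega(\sqrt{\ln T})}$, every reachable pair has $\widehat P_y$ within $\tau$ of $P_y$ and with the same support. This follows from Chernoff bounds, since each such pair is visited with fixed positive probability by one of the policies.

The quantities $q_\pi$, $\Delta^i(\pi)$ and $\sigma_i^2(y)$ depend continuously on the reachable rows, and on no others. So, for small enough $\tau$, the following hold on this event.

- The policies in $\Pi^\star$ still share one occupancy measure under $\widehat P$, because the supports are unchanged. All other policies have gaps at least $\gamma/2$. Hence the rewards agree strictly on $\widehat P$, with the same $\Pi^\star$ and $\mathcal Y$, and $\hat\pi\in\Pi^\star$.
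- By Lemma 4, a balanced allocation for $\widehat P$ lies in the box $[\zeta,B]^{\Pi\setminus\Pi^\star}$.
- By uniform continuity, the functions $\psi_\pi$ for $P$ and for $\widehat P$ differ by at most $\gamma/2$ on this box.

Let $\mathcal K$ be the set of $\eta$ in the box such that, under $P$, every $\pi\notin\Pi^\star$ has $\psi_\pi(\eta)\le\gamma/2$ and also has either $\eta_\pi=\zeta$ or $\psi_\pi(\eta)\ge-\gamma/2$. This set is compact, and on the event above Step 1 returns an element of $100\mathcal K$.

Since $\Delta^i(\pi)\ge\gamma$, every $\eta\in\mathcal K$ and $\pi\notin\Pi^\star$ satisfy

$$w^i_\pi(\eta)\le2\Delta^i(\pi)\quad\text{for some } i,\tag{1}$$

$$\Delta^i(\pi)\le2w^i_\pi(\eta)\quad\text{for all } i,\ \text{ if }\eta_\pi>\zeta.\tag{2}$$

**Certification.** Let $\eta\in\mathcal K$ and $N=N_\eta$. We show that $100\eta$ is a certificate. Let $P'$ equal $P$ on-path, with $\sum_yN(y)d_y^2\le1/100$. Fix $\pi\notin\Pi^\star$ and choose $i$ by (1). Cauchy–Schwarz and the bound $d_y^2\le1/(100N(y))$ give

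$$F:=\sum_{y\in\mathcal Y}q_\pi(y)\sigma_i(y)d_y\le\frac1{10}\Big(\sum_{y\in\mathcal Y}\frac{q_\pi(y)^2\sigma_i^2(y)}{N(y)}\Big)^{1/2},$$

$$D:=\sum_{y\in\mathcal Y}q_\pi(y)d_y^2\le\frac1{100}\sum_{y\in\mathcal Y}\frac{q_\pi(y)}{N(y)}.$$

In the notation of Lemma 3, $G\le2F+HD$. That lemma then yields

$$V_{P'}^{\pi,i}(x_1)-V^{\star,i}(x_1)\le-\tfrac34\Delta^i(\pi)+\tfrac52F+17HD\le-\tfrac34\Delta^i(\pi)+\tfrac14w^i_\pi(\eta).$$

The right side is negative by (1).

**Cost under each reward.** Fix any $i$ and any $\pi$ with $\eta_\pi>\zeta$. Put

$$U=\sum_{y\in\mathcal Y}\frac{q_\pi(y)\sigma_i^2(y)}{\kappa_i(y)N(y)}.$$

Since $q_\pi(y)\le\Delta^i(\pi)/\kappa_i(y)$, the square root in $w_\pi^i$ is at most $\sqrt{\Delta^i(\pi)U}\le\Delta^i(\pi)/4+U$. Substituting in (2) and rearranging gives

$$\Delta^i(\pi)\le4\sum_{y\in\mathcal Y}\frac{q_\pi(y)}{N(y)}\left(\frac{\sigma_i^2(y)}{\kappa_i(y)}+H\right).$$

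Multiply by $\eta_\pi$, sum over these policies, and use $\sum_\pi\eta_\pi q_\pi=N$. The policies with $\eta_\pi=\zeta$ contribute at most $H$ in total. Thus

$$\sum_\pi\eta_\pi\Delta^i(\pi)\le5\sum_{y\in\mathcal Y}\left(\frac{\sigma_i^2(y)}{\kappa_i(y)}+H\right).$$

Lemma 2(b), applied to $100\mathcal K$, gives the first bound with constant $8\cdot100\cdot5$.

**The max-gap bound.** Write $\Delta^{\max}=\max_i\Delta^i$ for both policies and pairs. Define $\kappa_{\max}$ as $\kappa_i$, with $\Delta^{\max}(\pi)$ in place of $\Delta^i(\pi)$. Repeat the previous step, applying (2) for each $\pi$ with its maximizing index and using $\sigma_i\le H$. This gives

$$\sum_\pi\eta_\pi\Delta^{\max}(\pi)\le5\sum_{y\in\mathcal Y}\left(\frac{H^2}{\kappa_{\max}(y)}+H\right).$$

Assume full agreement. Let $p(y|y')$ be the probability of visiting $y$ when starting with $y'$ and acting optimally afterwards, so that $p(y'|y')=1$. A trajectory that visits $y\in\mathcal Y$ has a last suboptimal pair at or before $y$. Also, $q_\pi(y')\Delta^{\max}(y')\le\Delta^{\max}(\pi)$. Hence

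$$q_\pi(y)\le\sum_{y'\text{ suboptimal}}q_\pi(y')p(y|y')\le\Delta^{\max}(\pi)\sum_{y'\text{ suboptimal}}\frac{p(y|y')}{\Delta^{\max}(y')}.$$

Since $\sum_yp(y|y')\le H$, it follows that

$$\sum_{y\in\mathcal Y}\frac1{\kappa_{\max}(y)}\le\sum_{y'\text{ suboptimal}}\frac{H}{\Delta^{\max}(y')}.$$

It remains to bound $H|\mathcal Y|$. There are $S$ optimal pairs, and each suboptimal pair has $H\le H^2/\Delta^{\max}(y)$. Lemma 2(b) now gives the second bound. ∎

### B.2. Proof of Theorem 4

We drop the index $i$. Take a consistent algorithm with $\liminf_T\mathrm{Reg}(T)/\ln T=R<\infty$. Choose a subsequence that attains this limit and along which, for each $\pi\notin\Pi^\star$, the expected number of plays of $\pi$ divided by $\ln T$ converges to some $\eta_\pi$. Then $R=\sum_\pi\eta_\pi\Delta(\pi)$, and $\bar n(y)/\ln T\to N(y):=N_\eta(y)$ for $y\in\mathcal Y$.

**Tilted kernels.** For $t\in[0,1/(60H)]^{\mathcal Y}$, change the rows in $\mathcal Y$ to

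$$P'_y(x')=P_y(x')\big(1+t_y(V^\star(x')-P_yV^\star)\big).$$

Then $g_y:=(P'_y-P_y)V^\star=t_y\sigma^2(y)\ge0$. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$,

$$d_y^2\le\mathrm{KL}(P_y\|P'_y)\le t_y^2\sigma^2(y)\le\frac{g_y}{60H}.$$

In Lemma 3 we therefore have $15HD\le G/4$, and so

$$V^\pi_{P'}(x_1)-V^\star(x_1)\ge\tfrac12G-\tfrac54\Delta(\pi).$$

If $G\ge3\Delta(\pi)$ for some $\pi\notin\Pi^\star$, then the policies in $\Pi^\star$ are suboptimal under $P'$. By Lemma 1, for every $\pi\notin\Pi^\star$,

$$\sum_yq_\pi(y)t_y\sigma^2(y)\ge3\Delta(\pi)\quad\Longrightarrow\quad\sum_yN(y)t_y^2\sigma^2(y)\ge1.\tag{3}$$

**Tilting one pair.** Let $\mathcal Y'=\{y\in\mathcal Y:\sigma^2(y)/\kappa(y)>180H\}$. For $y\in\mathcal Y'$, tilt only $y$, with $t_y=3\kappa(y)/\sigma^2(y)<1/(60H)$. Applying (3) to a policy that attains $\kappa(y)$ gives

$$\sigma(y)\sqrt{N(y)}\ge\frac{\sigma^2(y)}{3\kappa(y)}>60H.\tag{4}$$

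**Tilting a whole policy.** Fix $\pi\notin\Pi^\star$. Set $t_y=1/\big(\sigma(y)\sqrt{2SN(y)}\big)$ on those pairs of $\mathcal Y'$ that $\pi$ can visit, and $t_y=0$ elsewhere. This tilt is in the allowed range by (4). A deterministic policy can visit at most $S$ pairs, so $\sum_yN(y)t_y^2\sigma^2(y)\le1/2$. The contrapositive of (3) gives

$$\sum_{y\in\mathcal Y'}\frac{q_\pi(y)\sigma(y)}{\sqrt{N(y)}}\le3\sqrt{2S}\,\Delta(\pi).$$

Multiplying by $\eta_\pi$ and summing over $\pi$ yields $\sum_{y\in\mathcal Y'}\sigma(y)\sqrt{N(y)}\le3\sqrt{2S}\,R$. With (4),

$$\sum_{y\in\mathcal Y'}\frac{\sigma^2(y)}{\kappa(y)}\le9\sqrt{2S}\,R\le13\sqrt S\,R.$$

The remaining pairs contribute at most $180HSA$. Taking the infimum over algorithms completes the proof. ∎

### B.3. Proof of Corollary 1

The upper bound combines Theorems 3 and 4.

For the lower bound, Theorem 2 with $\delta=1/4$ and $K=S-2H\ge S/2$ gives an instance with all $C_i\le30$ and lower bound $\Omega(HSA/\ln H)$.

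Now put $K=S-4$. If $C<432\sqrt K$, then $\sqrt S\,C\le432S$, and the first instance suffices. Otherwise, Theorem 1 with $\varepsilon=72\sqrt K/C\le1/6$ gives an instance with all $C_i\le C$ and lower bound $\sqrt K\,C/1152$. The larger of the two lower bounds is at least half their sum. ∎

## C. Supporting Lemmas

The first lemma is the standard change-of-measure argument of Lai and Robbins (1985) and Graves and Lai (1997).

**Lemma 1 (Change of measure).** *Suppose $r^i$ has a unique optimal occupancy measure under $P$. Let $P'$ equal $P$ on-path, and suppose the policies in $\Pi^\star$ are suboptimal for $r^i$ under $P'$. If an algorithm has $\mathrm{Reg}^i(T)\le T^{o(1)}$ under both kernels, then*

$$\sum_y\bar n(y)\,\mathrm{KL}(P_y\|P'_y)\ge(1-o(1))\ln T.$$

*Proof.* Let $\mathcal E$ be the event that at least $T/2$ episodes use a policy in $\Pi^\star$. By Markov's inequality, $\mathbb P_P(\mathcal E^c)+\mathbb P_{P'}(\mathcal E)\le T^{-1+o(1)}$. By the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2), this sum is at least $\frac12\exp(-\mathrm{KL}(\mathbb P_P\|\mathbb P_{P'}))$. By the chain rule, this divergence equals the sum in the statement. ∎

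**Lemma 2 (Testing).** *Replace Step 1 of Algorithm 1 by any procedure that uses $o(\ln T)$ episodes and returns a policy $\hat\pi$ and a vector $\eta\in\mathbb R_+^\Pi$.*

*(a) On every fixed kernel on which the rewards agree, all regrets are $O(\ln^2T)$.*

*(b) Suppose the rewards agree strictly and $\mathcal K$ is a compact set of certificates. If $\hat\pi\in\Pi^\star$ and $\eta\in\mathcal K$ with probability $1-o(1/\ln T)$, then for all $i$*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}^i(T)}{\ln T}\le8\max_{\eta\in\mathcal K}\sum_\pi\eta_\pi\Delta^i(\pi).$$

*(c) A certificate $\eta$ for the single reward $r^i$ gives $C_i\le8\sum_\pi\eta_\pi\Delta^i(\pi)$.*

*Proof.* (a) Condition on the outcome of Step 1. Step 2 has at most $n_0=(|\Pi|+1)L$ episodes. Imagine drawing an i.i.d. sequence of successors for each pair in advance. Fix counts $n_y$ and empirical distributions $p_y$. The probability that, for every $y$, the first $n_y$ successors have empirical distribution $p_y$ is at most

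$$\exp\Big(-\sum_yn_y\mathrm{KL}(p_y\|P_y)\Big)$$

(Cover & Thomas, 2006, Theorem 11.1.4). There are at most $(n_0+1)^{S^2A}$ tables of transition counts. Since $d^2\le\mathrm{KL}$,

$$\mathbb P(P\notin\mathcal P)\le(n_0+1)^{S^2A}\,T^{-2}=O(1/T).$$

The probability that $\widehat{\mathcal X}$ misses a state reachable by $\hat\pi$ is $e^{-\Omega(L)}$. Let $\mathcal E$ be the event that neither failure occurs. Its complement contributes $O(1)$ regret.

Suppose $\mathcal E$ holds and the test passes. Taking $P'=P$ in the test shows that a common optimal policy coincides with $\hat\pi$ on every state that $\hat\pi$ can reach. So $\hat\pi$ is optimal for all rewards, and committing to it is free.

If the test fails, UCB has expected regret $O(\ln T)$ on the fixed finite set of arms (Auer et al., 2002). Under agreement, the regret for the summed reward is the sum of the $m$ regrets, so each is $O(\ln T)$.

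Steps 1 and 2 cost $O(\ln^2T)$. This proves (a), uniformly over the outcome of Step 1.

(b) By this uniformity, the exceptional outcomes of Step 1 contribute $o(\ln T)$. On the other outcomes, Step 2 costs at most $8\ln T\sum_\pi\eta_\pi\Delta^i(\pi)+O(1)$. It remains to show that the test passes with probability tending to one, since UCB then contributes $o(\ln T)$.

As $\mathcal K$ is bounded, the cap $L$ is inactive for large $T$. By Chebyshev's inequality, with probability tending to one uniformly over $\mathcal K$,

$$n(y)\ge8N_\eta(y)\ln T-(\ln T)^{2/3}\ \text{ for all } y,\qquad n(y)\ge\tfrac12q_{\hat\pi}(y)L\ \text{ for on-path } y.\tag{5}$$

We claim that $\mathcal E$ and (5) force the test to pass for all large $T$. If not, there is a sequence $T_k\to\infty$ with allocations $\eta_k\in\mathcal K$ and with kernels $P'_k$ and policies that violate the test. Pass to a subsequence on which $\eta_k\to\eta\in\mathcal K$, $P'_k\to P'$, and both $\hat\pi\in\Pi^\star$ and the violating policy $\pi$ are fixed. Since $\pi$ differs from $\hat\pi$ at a state that $\hat\pi$ can reach, $\pi\notin\Pi^\star$.

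Both $P$ and $P'_k$ lie in the confidence set, so the triangle inequality gives

$$\sum_yn(y)\,d^2(P_y,P'_{k,y})\le8\ln T_k.$$

By (5), the limit $P'$ equals $P$ on-path and has $\sum_yN_\eta(y)d_y^2\le1$. By continuity, $V^{\pi,i}_{P'}(x_1)\ge V^{\hat\pi,i}_{P'}(x_1)=V^{\star,i}(x_1)$ for all $i$. This contradicts the assumption that $\eta$ is a certificate.

(c) Use only the reward $r^i$, and let Step 1 always return $\eta$ and a fixed policy in $\Pi^\star$. A single reward agrees with itself on every kernel, so this algorithm is consistent by (a). Apply (b) with $\mathcal K=\{\eta\}$. ∎

The next lemma expands the value of a policy to first order, and it allows $P'$ to have a different support from $P$. Its proof uses a standard Hellinger inequality and a variance-telescoping argument of the kind used by Azar et al. (2017).

**Lemma 3 (Perturbation).** *Fix a reward, a policy $\pi$ and kernels $P,P'$. Put*

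$$g_y=(P'_y-P_y)V^\star,\qquad G=\sum_yq_\pi(y)|g_y|,\qquad D=\sum_yq_\pi(y)d_y^2.$$

*Then $|g_y|\le2\sqrt{\operatorname{Var}_{P_y}V^\star}\,d_y+Hd_y^2$, and*

$$\Big|V^\pi_{P'}(x_1)-V^\pi(x_1)-\sum_yq_\pi(y)g_y\Big|\le\frac{\Delta(\pi)+G}{4}+15HD.$$

*Proof.* Write $p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. Centering a function $f$ under $p$ and applying Cauchy–Schwarz gives

$$|(p'-p)f|\le2\sqrt{\operatorname{Var}_pf}\;d(p,p')+(\max f-\min f)\,d^2(p,p').\tag{6}$$

Taking $f=V^\star$ proves the first claim.

Let $W=V^\star-V^\pi_{P'}$, so that $|W|\le H$. Put $e_y=(P'_y-P_y)W$ and $E=\sum_yq_\pi(y)|e_y|$. Telescoping the Bellman equations gives

$$V^\pi_{P'}(x_1)-V^\pi(x_1)=\sum_yq_\pi(y)(P'_y-P_y)V^\pi_{P'}=\sum_yq_\pi(y)(g_y-e_y).$$

It therefore suffices to bound $E$.

For $y=(x,\pi(x))$, the Bellman equations also give $W(x)-P_yW=\Delta(y)-g_y+e_y$. Shifting the sum by one layer shows that $\sum_yq_\pi(y)P_y(W^2)\le\sum_{y=(x,a)}q_\pi(y)W(x)^2$. Hence

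$$\sum_yq_\pi(y)\operatorname{Var}_{P_y}W\le\sum_{y=(x,a)}q_\pi(y)\big(W(x)^2-(P_yW)^2\big)\le2H\big(\Delta(\pi)+G+E\big).$$

By (6), Cauchy–Schwarz and the AM–GM inequality,

$$E\le2\sqrt{2HD\,(\Delta(\pi)+G+E)}+2HD\le\frac{\Delta(\pi)+G+E}{5}+12HD.$$

Rearranging proves the second claim. ∎

**Lemma 4 (Balanced allocations).** *Assume strict agreement. Let $B>\zeta$ satisfy $\sqrt{H^3/B}+HS/B<\Delta^i(\pi)$ for all $i$ and all $\pi\notin\Pi^\star$. Then a balanced allocation exists, and every balanced allocation has all entries below $B$.*

*Proof.* Use $N_\eta\ge\eta_\pi q_\pi$, $\sigma_i\le H$ and $\sum_yq_\pi(y)=H$, together with the fact that $\pi$ can visit at most $S$ pairs. This gives

$$w^i_\pi(\eta)\le\sqrt{H^3/\eta_\pi}+HS/\eta_\pi.$$

So $\psi_\pi(\eta)<0$ whenever $\eta_\pi\ge B$, which proves the second claim.

On the box $[\zeta,B]^{\Pi\setminus\Pi^\star}$, we have $N_\eta(y)>0$ for all $y\in\mathcal Y$. The map

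$$\eta_\pi\mapsto\min\big\{B,\ \max\{\zeta,\ \eta_\pi+\psi_\pi(\eta)\}\big\}$$

is therefore continuous, and it has a fixed point by Brouwer's theorem. No coordinate of the fixed point equals $B$, since $\psi_\pi<0$ there. A coordinate in $(\zeta,B)$ has $\psi_\pi=0$, and a coordinate equal to $\zeta$ has $\psi_\pi\le0$. So the fixed point is balanced. ∎
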